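# Tight Ciphertext Bounds for Quantum Fully Homomorphic Encryption with Weak Secrecy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An information-theoretically secure scheme that can evaluate every unitary on $n$ encrypted qubits must return exponentially long ciphertexts. We determine the optimal length, up to a constant factor, under weak secrecy, where the adversary is not entangled with the message. Fix a correctness error $0<\gamma<1$. For large $n$ and every secrecy error $\epsilon$ below a constant depending on $\gamma$, the optimal evaluated ciphertext has $\Theta\big(N_*\log(2\cdot4^n/N_*)\big)$ qubits, where $N_*=\min\{2^n/\epsilon^2,\,4^n\}$. Weak secrecy therefore lowers the cost from $\Theta(4^n)$ to $\Theta(n2^n)$ when $\epsilon$ is a small constant, and saves at most a constant factor once $\epsilon\le2^{-n/2}$. If the adversary holds an entangled system of dimension $r\le 2^n$, the same formula holds with $r2^n/\epsilon^2$ in place of $2^n/\epsilon^2$.

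## I. Introduction

The cost of information-theoretically secure (ITS) quantum encryption depends on what the adversary holds. If the adversary may be entangled with the message, about $2n$ key bits are needed for $n$ qubits [1, 2]. Otherwise $n+2\log(1/\epsilon)+O(1)$ bits suffice for secrecy error $\epsilon$ [3, 4, 5]. Lai and Chung [6] call these two notions *regular* and *weak* secrecy. They extended the $2n$-bit bound to imperfect correctness. They also proved that weak secrecy with error $\epsilon$ gives regular secrecy with error $d^2\epsilon$, where $d=2^n$, and applied this to homomorphic schemes that had been analyzed only in the weak sense [7, 8].

For homomorphic encryption, the main cost is the ciphertext that the evaluator returns. Call a scheme *fully homomorphic* if it can evaluate every unitary on the message, with no efficiency requirement. Call the number of returned qubits its *size*. Yu, Pérez-Delgado and Fitzsimons showed that, with perfect secrecy and correctness, the returned ciphertext must be long enough to identify the unitary [9]. Exponential lower bounds for imperfect schemes were proved by Lai and Chung [8] and by Newman and Shi [10] (see also [11]). The arguments for imperfect schemes evaluate only classical functions. Such a function can be written down in $nd$ bits, so they cannot prove a bound beyond $O(nd)$. In the other direction, the evaluator can append an approximate description of the unitary, which gives size $O(d^2)$ at constant correctness error.

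The closest related problem is the size of the program of a universal quantum processor. Kubicki, Palazuelos and Pérez-García proved a lower bound $\Omega(d)$ for it [12]. Yang, Renner and Chiribella found the optimal dependence on the error, with a lower bound that is effective for errors below about $d^{-4}$ [13]. A program is independent of the data, whereas a weakly secure ciphertext can be strongly correlated with a reference system. These bounds therefore do not show whether weak secrecy makes homomorphic evaluation cheaper.

We show that it does, and we determine by how much. Suppose that the adversary holds a system of dimension $r\le d$, so that $r=1$ is weak secrecy. Fix a correctness error $0<\gamma<1$. For large $n$ and all $\epsilon\le2^{-14}(1-\gamma)^2$, the least size of a fully homomorphic scheme is

$$
\Theta\Big(N_*\log\frac{2d^2}{N_*}\Big),\qquad N_*=\min\Big\{\frac{rd}{\epsilon^2},\,d^2\Big\}, \tag{1}
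$$

with constants depending only on $\gamma$ (Corollary 12). At small constant errors, weak secrecy costs $\Theta(d\log d)$ qubits and regular secrecy costs $\Theta(d^2)$. The two costs meet at $\epsilon=d^{-1/2}$, although weak secrecy with that error does not imply regular secrecy (Example 2).

The upper bound hides the message among $N$ maximally mixed decoys and compresses the result. Hiding among decoys is the convex-split construction of Anshu, Devabathini and Jain [14], and it is closely related to port-based teleportation [15] and to the permutation keys of [7]. The scheme is perfectly correct. For $r=1$ its key has $n+2\log(1/\epsilon)+O(1)$ bits, as in the non-homomorphic scheme of [5].

The main work is the lower bound, which shows that no scheme does better than decoys. It has three ingredients.

1. Against tests on one copy of a Haar-random state in $\mathbb C^m$, any $B$ qubits of information about the state, with $B$ at most a small multiple of $m$, can be replaced by a state involving $O(B/\log(m/B))$ bosons (Theorem 9). This is a quantum analogue of presampling [16, 17]. It turns an arbitrary short ciphertext into something resembling a short list of decoys.
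2. Every such bosonic state passes a test whose partial trace and partial transpose are both small (Lemma 10).
3. For such tests, weak secrecy loses much less than a factor of $d$ (Theorem 7).

Section II fixes notation. Section III defines the schemes, gives the construction, and relates weak secrecy to entangled tests. Section IV proves the lower bound, and Section V discusses what remains open.

## II. Preliminaries

All systems are finite-dimensional, apart from the Fock and $L^2$ spaces used in the proofs. We use the same letter for a system and its Hilbert space, and $\log$ has base 2. The operator norm is $\|X\|$, the Schatten norms are $\|X\|_p$, and $\|X\|_{\rm tr}=\frac12\|X\|_1$.

The fidelity of positive operators is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. It is jointly concave, and states satisfy $F(\rho,\sigma)\ge1-\|\rho-\sigma\|_{\rm tr}$. By Uhlmann's theorem, any purification of $\rho$ on a large enough space has inner product $F(\rho,\sigma)$ with some purification of $\sigma$.

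The message system is $M=\mathbb C^d$ with $d=2^n$, and $R$ is a copy of $M$. We write

$$
|\Phi\rangle=\frac1{\sqrt d}\sum_i|i\rangle_R|i\rangle_M,\qquad \Phi=|\Phi\rangle\langle\Phi|,\qquad |U\rangle=(I\otimes U)|\Phi\rangle .
$$

The partial transpose of $Y=\sum_{i,j}|i\rangle\langle j|\otimes Y_{ij}$ on its first factor is $Y^T=\sum_{i,j}|j\rangle\langle i|\otimes Y_{ij}$.

The bosonic Fock space over $\mathbb C^m$ is $\mathcal F=\bigoplus_{j\ge0}\mathcal F_j$, where $\mathcal F_j=\mathrm{Sym}^j(\mathbb C^m)$. Its annihilation operators $b_1,\dots,b_m$ commute and satisfy $[b_\alpha,b_{\alpha'}^\dagger]=\delta_{\alpha\alpha'}$. The number operator $\nu=\sum_\alpha b_\alpha^\dagger b_\alpha$ equals $j$ on $\mathcal F_j$. We put $\mathcal F_{\le N}=\bigoplus_{j\le N}\mathcal F_j$ and

$$
\mathbf b=\sum_\alpha|\alpha\rangle\otimes b_\alpha^\dagger,\qquad\text{so that}\qquad \mathbf b^\dagger\mathbf b=m+\nu. \tag{2}
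$$

We also use three standard facts from representation theory [18]. Young diagrams have at most $d$ rows.

- *Schur–Weyl duality.* We have $M^{\otimes N}=\bigoplus_\lambda V_\lambda\otimes S_\lambda$, summed over diagrams with $N$ boxes. The operator $U^{\otimes N}$ acts as $\bigoplus_\lambda\pi_\lambda(U)\otimes I$, and permutations of the factors act only on the spaces $S_\lambda$.
- *Pieri's rule.* There is a unitary intertwiner $M\otimes V_\mu\to\bigoplus_\lambda V_\lambda$, where $\lambda$ ranges over the diagrams obtained by adding one box to $\mu$. We denote its components by $P_{\lambda\mu}$.
- *Cauchy's identity.* We have $\sum_\lambda(\dim V_\lambda)^2=\binom{N+d^2-1}{N}$, summed over diagrams with $N$ boxes.

## III. Information-theoretically Secure Quantum Homomorphic Encryption

**Definition 1.** A *quantum fully homomorphic encryption (QFHE) scheme* on $M$ consists of:

1. (Key generation) A classical random variable $K$.
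2. (Encryption) A channel $\mathsf{Enc}_k$ from $M$ to $C$ for each key $k$.
3. (Evaluation) A channel $\mathsf{Eval}_U$ from $C$ to $C'$ for each unitary $U$ on $M$, depending measurably on $U$ and not on $k$.
4. (Decryption) A channel $\mathsf{Dec}_k$ from $C'$ to $M$ for each key $k$.

The *size* of the scheme is $\log\dim C'$.

An evaluation key, classical or quantum, is regarded as part of $C$. Neither the key length nor $\dim C$ is restricted. We write $\mathsf{Enc}_K=\sum_k\Pr(k)\,\mathsf{Enc}_k$.

**Definition 2.** (Correctness) The scheme has *correctness error* $\gamma$ if, for every $U$ and every state $\rho_{ME}$,

$$
\Big\|\sum_k\Pr(k)\,\big((\mathsf{Dec}_k\circ\mathsf{Eval}_U\circ\mathsf{Enc}_k)\otimes\mathrm{id}_E\big)(\rho_{ME})-(U\otimes I)\rho_{ME}(U\otimes I)^\dagger\Big\|_{\rm tr}\le\gamma .
$$

The lower bound needs only this average over keys. Our constructions satisfy the condition for each key separately.

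**Definition 3.** (Secrecy) A channel $\mathcal N$ on $M$ is *$r$-ITS with secrecy error $\epsilon$* if

$$
\|(\mathcal N\otimes\mathrm{id}_E)(\rho_{ME}-\rho'_{ME})\|_{\rm tr}\le\epsilon
$$

for all states with $\dim E\le r$ and $\rho_E=\rho'_E$. A scheme is $r$-ITS if $\mathsf{Enc}_K$ is.

Weak secrecy in the sense of [6] is the case $r=1$. Regular secrecy is the requirement for all $r$.

The construction rests on the following form of the convex-split lemma [14].

**Lemma 4.** Let $\rho_{ME}$ be a state with $\dim E\le r$. Let $\omega$ be the state on $M^{\otimes N}\otimes E$ obtained by placing $M$ at a uniformly random position among $N-1$ maximally mixed registers. Then

$$
\|\omega-(I/d)^{\otimes N}\otimes\rho_E\|_1\le\sqrt{rd/N}.
$$

*Proof.* Restrict $E$ to the support of $\rho_E$. Put $\sigma=(I/d)^{\otimes N}\otimes\rho_E$ and $X=\rho_{ME}-(I/d)\otimes\rho_E$. Then $\omega-\sigma=\frac1N\sum_jX_j$, where $X_j$ is $X$ on position $j$ and $E$, tensored with $I/d$ at the other positions.

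Since $\operatorname{tr}_MX=0$, the operators $\sigma^{-1/4}X_j\sigma^{-1/4}$ are orthogonal in the Hilbert–Schmidt inner product. Each has squared 2-norm

$$
d\operatorname{tr}\big(\rho_{ME}\,\rho_E^{-1/2}\rho_{ME}\,\rho_E^{-1/2}\big)-1\le d\operatorname{tr}\big(\rho_E^{-1/2}\rho_{ME}\,\rho_E^{-1/2}\big)\le rd .
$$

Hölder's inequality $\|Z\|_1\le\|\sigma^{-1/4}Z\sigma^{-1/4}\|_2$, with $Z=\omega-\sigma$, gives the claim. $\square$

Lemma 4 already gives a scheme of size $nN$. The key is the position of the message, and the evaluator applies $U$ to every register. This version can also evaluate any channel on $M$. For unitaries we can compress it.

**Theorem 5.** For every $N\ge1$ there is a perfectly correct QFHE scheme that is $r$-ITS with secrecy error $\sqrt{rd/N}$ for every $r$. With $\ell=\lfloor\sqrt{2N}\rfloor+1$, its key has $2\log\ell$ bits and its size is at most

$$
\log\binom{N+d^2-1}{N}+\log\ell .
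$$

For $N\le d^2$ this size is $O(N\log(2d^2/N))$.

*Proof.* A diagram with at most $N$ boxes has at most $\ell-1$ distinct nonzero row lengths. It therefore has at most $\ell$ addable boxes and at most $\ell$ removable boxes. Suppose that $\mu$ has $N-1$ boxes and $\lambda$ is $\mu$ with one box added. Let $s(\mu,\lambda)$ be the position of this box among the addable boxes of $\mu$. Let $t(\mu,\lambda)$ be its position among the removable boxes of $\lambda$.

Take $C=C'=(\bigoplus_\lambda V_\lambda)\otimes\mathbb C^\ell$ and a uniform key $(x,y)\in\mathbb Z_\ell^2$. To encrypt, choose $\mu$ with probability $p_\mu=\dim V_\mu\dim S_\mu/d^{N-1}$ and prepare $V_\mu$ in the maximally mixed state. Then apply the isometry

$$
W_\mu^{x,y}=\sum_\lambda e^{2\pi i\,y\,s(\mu,\lambda)/\ell}\,P_{\lambda\mu}\otimes|t(\mu,\lambda)+x\bmod\ell\rangle
$$

from $M\otimes V_\mu$ to $C$. To evaluate $U$, apply $\bigoplus_\lambda\pi_\lambda(U)\otimes I$.

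For a fixed key, the ranges of the $W_\mu^{x,y}$ are mutually orthogonal, because $\lambda$ and $t(\mu,\lambda)$ determine $\mu$. Each $W_\mu^{x,y}$ intertwines $U\otimes\pi_\mu(U)$ with the evaluation. Decryption measures $\mu$, inverts $W_\mu^{x,y}$, and discards $V_\mu$. This is perfectly correct.

For secrecy, averaging over $y$ removes the terms between different $\lambda$. Averaging over $x$ then makes the last register maximally mixed. Hence

$$
\mathsf{Enc}_K(\rho)=\Big(\bigoplus_\lambda\sum_\mu\frac{\dim S_\mu}{d^{N-1}}P_{\lambda\mu}(\rho\otimes I)P_{\lambda\mu}^\dagger\Big)\otimes\frac I\ell
=\mathcal T\big(\rho\otimes(I/d)^{\otimes(N-1)}\big)\otimes\frac I\ell ,
$$

where $\mathcal T$ measures $\lambda$ in the Schur–Weyl decomposition and discards $S_\lambda$. The second equality follows by decomposing the last $N-1$ factors first and then applying Pieri's rule.

The channel $\mathcal T$ is unchanged by permutations of its input registers. We may therefore replace its input by the state $\omega$ of Lemma 4, and the triangle inequality gives the secrecy error. The size bound follows from Cauchy's identity and $\binom ab\le(ea/b)^b$. $\square$

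**Example 1.** For very small $\epsilon$ we use the following well-known scheme. The message is encrypted with the quantum one-time pad. The evaluator appends the index of a unitary $U'$ with $\|U-U'\|\le\gamma$, chosen from a net with at most $(3/\gamma)^{2d^2}$ elements. The receiver removes the pad and applies $U'$. For $0<\gamma<1$, this scheme has perfect regular secrecy, correctness error $\gamma$, and size at most $n+2d^2\log(3/\gamma)$.

We next ask what weak secrecy implies about a *given* test on the ciphertext and a reference system. For $Y=\sum_{i,j=1}^D|i\rangle\langle j|\otimes Y_{ij}$ on $\mathbb C^D\otimes P$, define

$$
|||Y|||=\max\Big\{\|Y\|,\ \|Y^T\|,\ \Big\|\sum_{i,j}Y_{ij}^\dagger Y_{ij}\Big\|^{1/2},\ \Big\|\sum_{i,j}Y_{ij}Y_{ij}^\dagger\Big\|^{1/2}\Big\}.
$$

The next lemma is a dual form of the second-order noncommutative Khintchine inequality of Haagerup and Pisier [19]. We include a proof, using the truncation method of Haagerup and Musat [20].

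**Lemma 6.** Let $\Delta$ be a linear map from operators on $\mathbb C^D$ to operators on $P$, with $\|\Delta(X)\|_1\le\kappa\|X\|_1$ for all $X$. Let $\Phi_D$ be the maximally entangled state on $\mathbb C^D\otimes\mathbb C^D$. Then for every $Y$,

$$
\big|\operatorname{tr}[Y\,(\mathrm{id}\otimes\Delta)(\Phi_D)]\big|\le4\kappa\,|||Y||| .
$$

*Proof.* Write $\Lambda(Y)$ for the trace on the left. Let $z,w$ be independent standard complex Gaussian vectors in $\mathbb C^D$. For an operator-valued function $f(z,w)$, put

$$
\widehat f=\sum_{i,j}|i\rangle\langle j|\otimes\mathbb E[z_i\bar w_jf].
$$

Then

$$
|\Lambda(\widehat f)|=\frac1D\,\big|\mathbb E\operatorname{tr}\big[f\,\Delta(|\bar w\rangle\langle\bar z|)\big]\big|\le\kappa\sup\|f\|. \tag{3}
$$

Suppose that $|||Y|||\le1$, and take $f=\sum_{i,j}\bar z_iw_jY_{ij}$, so that $\widehat f=Y$. Let $\xi$ be a $P$-valued function that is constant, or of the form $\sum_j\bar w_j\xi_j$, or of the form $\sum_iz_i\xi_i$. We claim that

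$$
\mathbb E\langle\xi,f^\dagger ff^\dagger f\xi\rangle\le12\,\mathbb E\|\xi\|^2. \tag{4}
$$

Wick's formula expands the left side into at most $3!\,2!=12$ pairings. In each pairing, every summation index occurs in exactly two of the six factors. Give each index its own auxiliary copy of $\mathbb C^D$. Attach the ket $|i\rangle$ to its right occurrence and the bra $\langle i|$ to its left occurrence. The sum over indices then becomes a product of six operators, each tensored with identities.

The two outer operators have norm $(\mathbb E\|\xi\|^2)^{1/2}$. Each inner operator, or its adjoint, is one of

$$
\sum|i\rangle\langle j|\otimes Y_{ij},\quad\sum|j\rangle\langle i|\otimes Y_{ij},\quad\sum|i\rangle|j\rangle\otimes Y_{ij},\quad\sum\langle i|\langle j|\otimes Y_{ij}.
$$

Their norms are the four terms in $|||Y|||$. This proves (4).

Write $f=f_0+f_1$, where $f_0$ is obtained from $f$ by replacing each singular value $s$ with $\min\{s,2\}$. Since $\max\{s-2,0\}\le s^2/8$, we have $f_1^\dagger f_1\le(f^\dagger f)^2/64$. By (4),

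$$
\mathbb E\|f_1\xi\|^2\le\tfrac14\,\mathbb E\|\xi\|^2 .
$$

Put $Z=\widehat{f_1}$. For the three forms of $\xi$, Bessel's inequality bounds, respectively,

$$
\sum_{i,j}\|Z_{ij}\xi\|^2,\qquad\sum_i\Big\|\sum_jZ_{ij}\xi_j\Big\|^2,\qquad\sum_j\Big\|\sum_iZ_{ij}\xi_i\Big\|^2
$$

by $\mathbb E\|f_1\xi\|^2$. Thus three of the four terms in $|||Z|||$ are at most $1/2$. The fourth follows by applying the constant case to $f^\dagger$.

Let $\Lambda_*=\sup\{|\Lambda(Y)|:|||Y|||\le1\}$, which is finite. Since $Y=\widehat{f_0}+Z$, Eq. (3) gives $\Lambda_*\le2\kappa+\Lambda_*/2$. $\square$

**Theorem 7.** Let $\mathcal N$ be a channel from $M$ to $P$ that is $r$-ITS with secrecy error $\epsilon$. For every $0\le Y\le I$ on $R\otimes P$,

$$
\operatorname{tr}[Y\,(\mathrm{id}\otimes\mathcal N)(\Phi)]\le\frac{\|\operatorname{tr}_RY\|}d+16\,\epsilon\max\Big\{1,\ \frac{\|Y^T\|}r,\ \sqrt{\frac{\|\operatorname{tr}_RY\|}r}\Big\}.
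$$

*Proof.* Let $\Delta(X)=\mathcal N(X)-\operatorname{tr}(X)\,\mathcal N(I/d)$, and let $\dim E=r$. Comparing a state $\rho_{ME}$ with $(I/d)\otimes\rho_E$ gives $\|(\Delta\otimes\mathrm{id}_E)(\rho_{ME})\|_1\le2\epsilon$. Split a general operator into its Hermitian and anti-Hermitian parts, and split each of those by sign. This shows that $\Delta\otimes\mathrm{id}_E$ satisfies the hypothesis of Lemma 6 with $D=rd$ and $\kappa=4\epsilon$.

Apply that lemma to $\widetilde Y=Y\otimes\Phi_r$. Here $\Phi_r$ acts on $R'\otimes E$, and the first factor in the lemma is $R\otimes R'$. We have

$$
\|\widetilde Y\|\le1,\qquad\|\widetilde Y^T\|=\frac{\|Y^T\|}r,\qquad\|\operatorname{tr}_{RR'}\widetilde Y^2\|\le\frac{\|\operatorname{tr}_RY\|}r .
$$

Since $\operatorname{tr}\Phi_r^2=1$, the lemma bounds $\operatorname{tr}[Y(\mathrm{id}\otimes\Delta)(\Phi)]$ by the second term in the statement. The remaining contribution is $\operatorname{tr}[Y((I/d)\otimes\mathcal N(I/d))]\le\|\operatorname{tr}_RY\|/d$. $\square$

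**Example 2.** The partial-transpose term cannot be dropped. Encrypt with a uniformly random antisymmetric $n$-qubit Pauli matrix. The resulting channel is the Werner–Holevo channel $\rho\mapsto(I-\rho^{\mathsf T})/(d-1)$ [21], whose weak secrecy error is $1/(d-1)$. Let $Y$ be the projector onto the antisymmetric subspace. It accepts the encryption of $\Phi$ with certainty, although $\|\operatorname{tr}_RY\|/d<1/2$ and $\epsilon\sqrt{\|\operatorname{tr}_RY\|}\to0$.

## IV. Impossibility of Shorter Ciphertexts

In this section we prove that the schemes above have optimal size. We first describe the states that will replace an arbitrary short ciphertext.

**Definition 8.** Let $S=\mathbb C^m$. An *$N$-port vector* is a unit vector

$$
|\Xi\rangle=(\mathbf b\otimes I)|p\rangle\in S\otimes\mathcal F_{\le N+1}\otimes J\otimes J',
$$

where $|p\rangle\in\mathcal F_{\le N}\otimes J\otimes J'$ and $J'$ is any auxiliary system. Its marginal on $S\otimes J$ is an *$N$-port state*. The set of these states is denoted by $\mathcal P_N$.

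By (2), $\mathcal P_N$ is the image of $\{\pi\ge0\text{ on }\mathcal F_{\le N}\otimes J:\operatorname{tr}[\pi(m+\nu)]=1\}$ under the linear map $\pi\mapsto\operatorname{tr}_{\mathcal F}(\mathbf b\pi\mathbf b^\dagger)$. It is therefore compact and convex. The basic example is a Haar-random state in $S$ with $N$ further copies in $J$.

**Theorem 9.** Let $u$ be a Haar-random unit vector in $S=\mathbb C^m$. Let $\tau_u$ be positive operators on $J$ such that $\mathbb E\operatorname{tr}\tau_u=1$ and $\tau_u\le e^B\sigma$ for a fixed state $\sigma$. Put $\bar\rho=\mathbb E\,|u\rangle\langle u|\otimes\tau_u$. Then for $0<\eta\le1$ and every integer $1\le N<\eta m$, there is $\rho'\in\mathcal P_N$ with

$$
\|\bar\rho-\rho'\|_{\rm tr}\le\eta+\frac{12B}{N\ln(\eta m/N)} .
$$

The proof combines the minimax argument used for leakage simulation (see [22]) with exponential weights of the kind used in heat kernel estimates [23].

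*Proof.* Put $\theta=\frac N{12}\ln(\eta m/N)$, so that $0<\theta\le m/12$. Fix $0\le H\le I$ on $S\otimes J$, and let $\kappa=\max_{\rho'\in\mathcal P_N}\operatorname{tr}(H\rho')$. By the minimax theorem and $\kappa\le1$, it suffices to prove that

$$
\operatorname{tr}(H\bar\rho)\le(1+\eta)\kappa+B/\theta. \tag{5}
$$

*Step 1: an exponential moment.* Let $h_u=\langle u|H|u\rangle$, an operator on $J$. Weighting the eigenvalues of $h_u$ by $\tau_u$ and averaging over $u$ defines a probability distribution with mean $\operatorname{tr}(H\bar\rho)$. Jensen's inequality gives

$$
e^{\theta\operatorname{tr}(H\bar\rho)}\le\mathbb E\operatorname{tr}(\tau_ue^{\theta h_u})\le e^B\,\|\mathbb E\,e^{\theta h_u}\| .
$$

Let $g$ be a standard complex Gaussian vector in $\mathbb C^m$, and put $h(g)=\langle g|H|g\rangle/m$. Write $g=|g|u$, where $|g|$ is independent of $u$ and $\mathbb E|g|^2=m$. Jensen's inequality in an eigenbasis of each $h_u$ gives $\mathbb E\,e^{\theta h_u}\le\mathbb E\,e^{\theta h(g)}$. Thus (5) follows once we show, for every unit vector $v\in J$, that

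$$
\mathbb E\langle v,e^{\theta h(g)}v\rangle\le e^{(1+\eta)\kappa\theta}. \tag{6}
$$

*Step 2: Gaussian space as Fock space.* On the $L^2$ space of $g$, put $b_\alpha=\partial/\partial g_\alpha$ and $c_\alpha=\partial/\partial\bar g_\alpha$. Integration by parts gives $b_\alpha^\dagger=g_\alpha-c_\alpha$ and $c_\alpha^\dagger=\bar g_\alpha-b_\alpha$. These are two commuting families of bosonic operators. The complex Hermite expansion identifies the space with $\mathcal F\otimes\mathcal F$, with the constant function $1$ as vacuum.

Let $\mathbf c=\sum_\alpha|\alpha\rangle\otimes c_\alpha$. Since $g_\alpha=b_\alpha^\dagger+c_\alpha$, multiplication by $h(g)$ on $L^2\otimes J$ is the operator

$$
h=\frac1m(\mathbf b+\mathbf c)^\dagger H(\mathbf b+\mathbf c).
$$

The functions invariant under $g\mapsto e^{i\vartheta}g$ form the subspace $\bigoplus_j\mathcal F_j\otimes\mathcal F_j\otimes J$. The two number operators agree on this subspace, and we denote both by $\nu$. For $\psi=\sum_j\psi_j$ in this subspace, put

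$$
x^2=\frac1m\|H^{1/2}\mathbf b\psi\|^2,\qquad y^2=\frac1m\|H^{1/2}\mathbf c\psi\|^2 .
$$

The vectors $H^{1/2}\mathbf b\psi_j$ are mutually orthogonal. If $j\le N$, then $\mathbf b\psi_j$ is a multiple of an $N$-port vector, with the second Fock factor as $J'$. In this case $\|H^{1/2}\mathbf b\psi_j\|^2\le\kappa(m+j)\|\psi_j\|^2$. If $j>N$, the same quantity is at most $(m+j)\|\psi_j\|^2\le(mj/N+j)\|\psi_j\|^2$. Together with $\mathbf c^\dagger\mathbf c=\nu$, this gives

$$
x^2\le\kappa\|\psi\|^2+\Big(\frac1N+\frac1m\Big)\langle\psi,\nu\psi\rangle,\qquad y^2\le\frac1m\langle\psi,\nu\psi\rangle. \tag{7}
$$

*Step 3: a weighted estimate.* For $0\le t\le\theta$, define

$$
\varphi_t(g)=e^{th(g)}v,\qquad\zeta=\frac{6t}N,\qquad\psi(t)=e^{-\zeta\nu}\varphi_t .
$$

The function $\varphi_t$ is invariant under phase rotations. It and all its derivatives in $t,g,\bar g$ are bounded by a polynomial in $|g|$ times $e^{|g|^2/12}$. They therefore lie in the domain of every polynomial in the bosonic operators, which justifies the differentiation below.

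The operator $\mathbf b^\dagger H\mathbf c$ lowers $\nu$ by one, and its adjoint raises $\nu$ by one. The other two terms of $h$ preserve $\nu$. Writing $\psi=\psi(t)$, we obtain

$$
e^{-\zeta\nu}h\varphi_t=\frac1m\big(\mathbf b^\dagger H\mathbf b+\mathbf c^\dagger H\mathbf c+e^{\zeta}\,\mathbf b^\dagger H\mathbf c+e^{-\zeta}\,\mathbf c^\dagger H\mathbf b\big)\psi .
$$

Consequently

$$
\begin{aligned}
\frac12\frac{\mathrm d}{\mathrm dt}\|\psi\|^2&\le x^2+y^2+2e^\zeta xy-\frac6N\langle\psi,\nu\psi\rangle\\
&\le(1+\eta)x^2+\Big(1+\frac{e^{2\zeta}}\eta\Big)y^2-\frac6N\langle\psi,\nu\psi\rangle .
\end{aligned}
$$

Our choice of $\theta$ ensures that $e^{2\zeta}\le\eta m/N$. After substituting (7), the coefficient of $\langle\psi,\nu\psi\rangle$ is at most

$$
2\Big(\frac1N+\frac1m\Big)+\frac1m+\frac1N-\frac6N\le0 .
$$

Hence $\frac12\frac{\mathrm d}{\mathrm dt}\|\psi\|^2\le(1+\eta)\kappa\|\psi\|^2$, and so $\|\psi(\theta)\|\le e^{(1+\eta)\kappa\theta}$. The weight fixes the vacuum. The left side of (6) therefore equals $\langle1\otimes v,\psi(\theta)\rangle$, which proves (6). $\square$

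Now take $S=R\otimes M$, so that $m=d^2$ and the modes are pairs $\alpha=(i,a)$. In a port vector, $R$ is correlated with the Fock register. The next lemma detects this correlation with a test to which Theorem 7 applies. Its proof uses a resolvent identity related to the quantum Liouville formula for $\mathfrak{gl}_d$ [24], which we derive directly.

**Lemma 10.** For $N\ge1$ and $0<\beta\le1$, there is an operator $0\le Y\le I$ on $R\otimes\mathcal F_{\le N+1}$ such that:

(a) $\|\operatorname{tr}_RY\|\le(N+1)/(\beta d)$;

(b) $\langle\Xi|(I-Y)|\Xi\rangle\le\beta$ for every $N$-port vector $|\Xi\rangle$;

(c) $\|Y^T\|\le1/\beta$.

*Proof.* Let $v=\beta d$, and define

$$
e_{ij}=\sum_ab_{ia}^\dagger b_{ja},\qquad Q=\sum_{i,j}|i\rangle\langle j|\otimes e_{ij},\qquad G=(v+Q)^{-1},\qquad Y=I-vG .
$$

With $\mathbf b_a=\sum_i|i\rangle\otimes b_{ia}^\dagger$, we have $Q=\sum_a\mathbf b_a\mathbf b_a^\dagger\ge0$. Thus $G$ is well defined and $0\le Y\le I$.

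(a) This follows from $Y\le Q/v$ and $\operatorname{tr}_RQ=\nu\le N+1$.

(b) We have $|\Xi\rangle=\sum_a|a\rangle_M\otimes\mathbf b_a|p\rangle$, and (2) gives $\|p\|^2\le1/d^2$. Since $\mathbf b_a\mathbf b_a^\dagger\le v+Q$, we have $\|G^{1/2}\mathbf b_a\|\le1$. Therefore

$$
\langle\Xi|(I-Y)|\Xi\rangle=v\sum_a\|G^{1/2}\mathbf b_ap\|^2\le vd\,\|p\|^2\le\beta .
$$

(c) The bosonic relations give $[e_{st},e_{ij}]=\delta_{ti}e_{sj}-\delta_{sj}e_{it}$. Equivalently, $Q$ commutes with $I\otimes e_{st}-|t\rangle\langle s|\otimes I$. So does $G$, and hence its blocks satisfy

$$
[e_{st},G_{ij}]=\delta_{ti}G_{sj}-\delta_{sj}G_{it}.
$$

It follows that $G_0=\sum_iG_{ii}$ commutes with every $e_{st}$, and that

$$
\sum_s[e_{is},G_{sj}]=d\,G_{ij}-\delta_{ij}G_0 .
$$

The identity $(v+Q)G=I$ reads $vG_{ij}+\sum_se_{is}G_{sj}=\delta_{ij}$. Moving each $e_{is}$ to the right gives

$$
(v+d)G_{ij}+\sum_sG_{sj}e_{is}=\delta_{ij}(1+G_0),
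$$

which says that

$$
G^T(v+d+Q^T)=I\otimes(1+G_0). \tag{8}
$$

Moreover,

$$
d+Q^T=\sum_a\sum_{i,j}|j\rangle\langle i|\otimes b_{ja}b_{ia}^\dagger\ge0,\qquad 0\le G_0\le d/v .
$$

By (8), $vG^T$ is the product of the commuting positive operators $I\otimes(1+G_0)$ and $v(v+d+Q^T)^{-1}$. Hence $0\le vG^T\le1+1/\beta$. The spectrum of $Y^T=I-vG^T$ therefore lies in $[-1/\beta,1]$. $\square$

We can now prove the lower bound. When $\epsilon=0$, we read $N_*$ as $d^2$.

**Theorem 11.** For every $0\le\gamma<1$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $1\le r\le d$, and $0\le\epsilon\le2^{-14}(1-\gamma)^2$. Every QFHE scheme on $n$ qubits that has correctness error $\gamma$ and is $r$-ITS with secrecy error $\epsilon$ has size

$$
L\ge c\,N_*\log\frac{2d^2}{N_*},\qquad N_*=\min\Big\{\frac{rd}{\epsilon^2},\,d^2\Big\}.
$$

*Proof.* Put

$$
q_0=\frac{1-\gamma}2,\qquad\beta=\frac{q_0}{16},\qquad\eta=\frac{q_0}{64},\qquad c_1=2^{-17}\beta q_0^2,\qquad N=\lfloor c_1N_*\rfloor .
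$$

Since $N_*\ge d$, we may assume that $c_1N_*\ge1$. As $c_1\le\eta/2$, we then have

$$
N\ge\frac{c_1N_*}2,\qquad N+1\le2c_1N_*,\qquad\frac{\eta d^2}N\ge\frac{2d^2}{N_*}\ge2. \tag{9}
$$

*Step 1: purify the client.* Let $V=\sum_k\sqrt{\Pr(k)}\,|k\rangle\otimes V_k$, where $V_k$ is a Stinespring isometry of $\mathsf{Enc}_k$. Then $V$ maps $M$ to $A\otimes C$, where $A$ contains the key and the environment. Let $D:A\otimes C'\to M\otimes J$ apply a Stinespring isometry of $\mathsf{Dec}_k$, controlled on the key. The system $J$ contains everything except the output message.

Apply $V$ to half of $|\Phi\rangle$, and then apply $\mathsf{Eval}_U$. The resulting state $\omega_U$ on $RAC'$ has a marginal $\omega_{RA}$ that does not depend on $U$. Averaging $\omega_U$ over the $4^L$ Weyl operators on $C'$ gives $\omega_{RA}\otimes I/2^L$. One of these operators is the identity, so

$$
\omega_U\le4^L\,\omega_{RA}\otimes I/2^L .
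$$

Put $\rho_U=D\omega_UD^\dagger$, a state on $S\otimes J$ with $S=R\otimes M$. The last inequality and correctness give

$$
\operatorname{tr}_S\rho_U\le4^L\sigma,\qquad\langle U|\operatorname{tr}_J\rho_U|U\rangle\ge1-\gamma, \tag{10}
$$

for a state $\sigma$ that does not depend on $U$.

*Step 2: pass to a Haar-random state.* Write a Haar-random unit vector of $S$ as $|u\rangle=(I\otimes X)\sum_i|ii\rangle$, and let $X=U|X|$ be the polar decomposition. Then $U$ is Haar distributed and independent of $|X|$, and $\mathbb E|X|$ is a multiple of the identity. Hence

$$
\mathbb E\big[\,|u\rangle\mid U\,\big]=\frac{\mathbb E\|X\|_1}{\sqrt d}\,|U\rangle .
$$

The mean purity of a random bipartite state is $\mathbb E\|X\|_4^4=2d/(d^2+1)\le2/d$. Hölder's inequality gives $1=\mathbb E\|X\|_2^2\le(\mathbb E\|X\|_1)^{2/3}(\mathbb E\|X\|_4^4)^{1/3}$. Thus $\mathbb E\|X\|_1\ge\sqrt{d/2}$. By conditional Jensen and (10),

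$$
q:=\mathbb E\,\langle u|\operatorname{tr}_J\rho_U|u\rangle\ge q_0 .
$$

Define $\tau_u=\langle u|\rho_U|u\rangle/q$, and put $\rho=\mathbb E\,\rho_U$ and $\bar\rho=\mathbb E\,|u\rangle\langle u|\otimes\tau_u$. For a projector $\Pi$, we have $F(\rho_U,\Pi\rho_U\Pi)=\operatorname{tr}(\Pi\rho_U)$. Taking $\Pi=|u\rangle\langle u|\otimes I$ and using joint concavity gives

$$
F(\rho,\bar\rho)\ge\sqrt q\ge\sqrt{q_0}. \tag{11}
$$

Since $\langle u|\rho_U|u\rangle\le\operatorname{tr}_S\rho_U$, Eq. (10) shows that Theorem 9 applies with $B=\ln(4^L/q_0)$. Suppose, for a contradiction, that

$$
B\le\frac\eta{12}\,N\ln\frac{\eta d^2}N. \tag{12}
$$

Then there is $\rho'\in\mathcal P_N$ with $\|\bar\rho-\rho'\|_{\rm tr}\le2\eta$.

*Step 3: the adversary obtains the Fock register.* Let $W:C\to C'\otimes P$ be a Stinespring isometry of the averaged channel $\mathbb E\,\mathsf{Eval}_U$, with $P$ sufficiently large. The vector $|\Theta\rangle=DWV|\Phi\rangle$ purifies $\rho$, with purifying system $P$.

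By (11) and Uhlmann's theorem, $\bar\rho$ has a purification whose inner product with $|\Theta\rangle$ is at least $\sqrt{q_0}$. Since $F(\bar\rho,\rho')\ge1-2\eta$, some purification of $\rho'$ lies within distance $\sqrt{4\eta}=\sqrt{q_0}/4$ of that one.

The state $\rho'$ is also purified by an $N$-port vector $|\Xi\rangle$. After enlarging $J'$, the two purifications of $\rho'$ are related by an isometry $P\to\mathcal F_{\le N+1}\otimes J'$. Absorb this isometry into $W$. Then

$$
|\langle\Xi|\Theta\rangle|\ge\tfrac34\sqrt{q_0}.
$$

Take $Y$ from Lemma 10. Part (b) gives $\|(I-Y)\Xi\|\le\sqrt\beta=\sqrt{q_0}/4$. Hence $\|Y\Theta\|\ge|\langle\Xi|Y|\Theta\rangle|\ge\sqrt{q_0}/2$, and therefore

$$
\langle\Theta|Y|\Theta\rangle\ge q_0/4. \tag{13}
$$

*Step 4: apply secrecy.* The isometry $D$ acts only on $AC'$. The marginal of $|\Theta\rangle$ on $R\otimes\mathcal F_{\le N+1}$ is therefore $(\mathrm{id}\otimes\mathcal N)(\Phi)$, where

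$$
\mathcal N(\cdot)=\operatorname{tr}_{C'J'}\big[W\,\mathsf{Enc}_K(\cdot)\,W^\dagger\big].
$$

This channel is obtained by processing the ciphertext, so it is $r$-ITS with secrecy error $\epsilon$. Theorem 7, Lemma 10 and (9) give

$$
\begin{aligned}
\langle\Theta|Y|\Theta\rangle&\le\frac{N+1}{\beta d^2}+\frac{16\epsilon}\beta+16\epsilon\sqrt{\frac{N+1}{\beta rd}}\\
&\le\frac{2c_1}\beta+\frac{16\epsilon}\beta+16\sqrt{\frac{2c_1}\beta}\ \le\ \frac{3q_0}{16}.
\end{aligned}
$$

The second inequality uses $N_*\le d^2$ and $\epsilon^2N_*\le rd$. The third uses the definition of $c_1$ and $\epsilon\le2^{-12}q_0^2$.

This contradicts (13), so (12) is false. By (9),

$$
2L+\log\frac1{q_0}>\frac{\eta c_1}{24}\,N_*\log\frac{2d^2}{N_*}.
$$

Since $N_*\ge d$, the term $\log(1/q_0)$ can be absorbed for large $n$. $\square$

**Remark.** The proof lets decryption act on all of $A$. Theorem 11 therefore also holds for a client who keeps an arbitrary quantum memory entangled with the ciphertext.

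**Corollary 12.** Fix $0<\gamma<1$. For all large $n$, all $1\le r\le d$, and all $0\le\epsilon\le2^{-14}(1-\gamma)^2$, the least size of an $r$-ITS QFHE scheme with correctness error $\gamma$ and secrecy error $\epsilon$ is given by (1). Under regular secrecy it is $\Theta(d^2)$. Formula (1) also holds for $\gamma=0$ when $\sqrt{r/d}\le\epsilon\le2^{-14}$.

*Proof.* The lower bounds are Theorem 11, with $r=d$ in the case of regular secrecy. If $rd/\epsilon^2\le d^2$, the upper bound is Theorem 5 with $N=\lceil rd/\epsilon^2\rceil$. In the remaining cases it is Example 1. $\square$

## V. Discussion

We have found the size of information-theoretically secure QFHE up to a constant factor, for fixed positive correctness error and all sufficiently small secrecy errors. Passing from regular to weak secrecy roughly halves the key of an ordinary encryption scheme. For the evaluated ciphertext of a fully homomorphic scheme, at small constant errors, it halves the exponent. Each qubit of entanglement held by the adversary doubles $N_*$, and each halving of $\epsilon$ quadruples it, until $N_*$ reaches $d^2$.

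The weak-to-regular theorem of [6] applies once $\epsilon\ll d^{-2}$, and Example 2 shows that no such general theorem can apply when $\epsilon\gg d^{-1}$. The size of QFHE nevertheless saturates at $\epsilon=d^{-1/2}$. The reason is that a short evaluated ciphertext forces a correlation that is visible to a test with bounded partial transpose. For such tests, Theorem 7 loses only a factor $O(\sqrt d)$.

The lower bound also applies to schemes that evaluate every channel on $M$. The uncompressed decoy scheme evaluates every channel with size $n\lceil rd/\epsilon^2\rceil$. In the range of Theorem 11, it is therefore optimal up to a constant factor whenever $rd/\epsilon^2\le d^{2-\delta}$ for a fixed $\delta>0$.

Several questions remain open. We have not optimized the constants, and we do not claim that the key length in Theorem 5 is optimal. For perfect correctness and $0<\epsilon<\sqrt{r/d}$, our lower bound stays at $\Omega(d^2)$, while Theorem 5 gives $O\big(d^2\log(2r/(\epsilon^2d))\big)$. We expect the upper bound to be the correct one. Finally, Theorem 9 treats tests on a single copy of a Haar-random state. A version for several copies, or for adaptive queries, would extend presampling to further quantum settings.
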